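# SVM-Optimization and Path Length: A Short Proof of the List–Simon Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the steepest-descent decomposition algorithms for SVM-optimization, which include the first and second order selection rules of LibSVM. List and Simon showed that they reach accuracy $\epsilon$ in $O(\log 1/\epsilon)$ iterations if the cost function is strictly convex, and in $O(1/\epsilon)$ iterations otherwise. We derive this result, in its full generality, from three short lemmas. The main idea is to bound the cost-reduction linearly in the distance travelled, so that the contributions of short steps simply add up. The proof also gives smaller constants, and an $O(1/\epsilon)$ bound that does not depend on the initial error.

## 1 Introduction

Support Vector Machines are commonly trained by algorithms that repeatedly select two variables and optimize over them by exact line search. The standard selection rules are the Maximum Violating Pair rule [5] and its second order variant [3]. They are hard to analyze because a box constraint can stop the line search after an arbitrarily short step.

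List and Simon [8, Corollaries 17 and 18] nevertheless proved explicit convergence rates for both rules. They worked with generalizations, named ASD and 2nd-order ASD, that apply to all "pairable" quadratic programs. We know of no other proof of these rates. Related later work avoids short steps by changing the algorithm [4, 10, 11], or bounds their number by a factorial [6].

The proof in [8] bounds the cost-reduction of a step by its *squared* length. Summing such bounds over many short steps would lose a factor equal to the number of steps. The run is therefore cut into maximal "delay sequences", which are analyzed through a telescoped Taylor expansion and a projection formula. Our proof is simpler in the following respects:

- We use a bound that is *linear* in the step length, so the triangle inequality does the summation. This replaces the decomposition into maximal delay sequences and Lemmas 1, 3 and 4 of [8].
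- We count short steps by one extremal choice, in place of an evolving family of index sets under a partial order. The argument covers all pairable instances, a case that is only sketched in [8].
- We compare the chosen direction directly with the direction to an optimum. Basic solutions of linear programs and the transfer of steepest descent between norms are not needed.
- The same linear argument bounds the error after the first few iterations. This reduces the final recursion, treated in the appendix of [8], to two lines.

Several ingredients are borrowed. The counting lemma (Lemma 2) is essentially Theorems 13 and 16 of [8], and we keep their two underlying observations: short steps hit the box, and a raised variable is not lowered again. Counting of this kind goes back at least to Lin [7]. Bounding path length by cost-reduction is a classical way of proving that descent methods converge; see [1], and [9] for related arguments about SMO. That directions remain profitable along a short chain of steps is also exploited in [11]. Lemma 3 is an estimate of a familiar type [6, 8, 10]. Our contribution is to show that these ingredients yield the rates directly.

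## 2 Definitions, Notation and Basic Facts

We follow the terminology of [8]. An instance of *Boxed Quadratic Optimization* in $\ell\ge 2$ variables is

$$\min\ f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le u ,$$

where $Q$ is symmetric positive semidefinite. Let $x^{opt}$ be an optimal solution, $D=\|u-l\|_1$ and $\|z\|_Q=(z^\top Qz)^{1/2}$. Let $\lambda>0$ be any upper bound on the diagonal entries of $Q$. For $Q\neq 0$, one may take the largest eigenvalue $\lambda_{max}(Q)$, or the largest eigenvalue $\lambda_{max,2}(Q)$ of a $2\times2$ principal submatrix. With $e_i$ denoting the unit vectors, the triangle inequality gives

$$\|z\|_Q\le\sum_i|z_i|\,\|e_i\|_Q\le\sqrt\lambda\,\|z\|_1 .\tag{1}$$

A direction $d$ is *profitable* for $x$ if $\nabla f(x)^\top d<0$. Its *slope* at $x$ is then

$$\frac{-\nabla f(x)^\top d}{\|d\|_Q}\in(0,\infty] .$$

The *unconstrained cost-reduction* $\sup_{\theta>0}\,(f(x)-f(x+\theta d))$ equals half the squared slope.

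An *exact line search strategy* starts at a feasible point $x^{(0)}$. In iteration $t$, unless $x^{(t)}$ is optimal, it selects a profitable direction $d^{(t)}$ along which small steps are feasible. It then moves to the cheapest feasible point $x^{(t+1)}=x^{(t)}+\theta d^{(t)}$ with $\theta>0$. We write $\rho_t$ for the slope of $d^{(t)}$ at $x^{(t)}$, and $\Delta_t=f(x^{(t)})-f(x^{opt})$. Once an optimum is reached, $\Delta_t$ remains $0$.

## 3 From Path Length to Cost-Reduction

The lemma of this section holds for every instance and every exact line search strategy. It says that a steep direction cannot become unprofitable unless the iterates travel far, and that they cannot travel far without reducing the cost.

**Lemma 1** *Let $x^{(n)},\dots,x^{(m)}$ be non-optimal, and let $\rho>0$ be a real number with $\rho_n,\dots,\rho_m\ge\rho$. Assume that*

$$\nabla f(x^{(s)})^\top d^{(t)}\ge0\quad\text{for some } s,t\in\{n,\dots,m\} .\tag{2}$$

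*Then $\Delta_n-\Delta_m\ge\rho^2/2$ and $\rho\le\sqrt\lambda D$.*

**Proof:** Consider one of the steps, say from $x$ to $x'=x+\theta d$. We have $\nabla f(x')^\top d\le0$, since otherwise a shorter step would be better. As $f$ is quadratic,

$$f(x)-f(x')=-\frac\theta2\big(\nabla f(x)+\nabla f(x')\big)^\top d\ \ge\ -\frac\theta2\nabla f(x)^\top d\ \ge\ \frac\rho2\|x'-x\|_Q .$$

Summing over the steps and using the triangle inequality, we get

$$\Delta_n-\Delta_m\ge\frac\rho2\|x^{(s)}-x^{(t)}\|_Q .\tag{3}$$

By (2) and the Cauchy–Schwarz inequality,

$$0<-\nabla f(x^{(t)})^\top d^{(t)}\le(x^{(s)}-x^{(t)})^\top Q\,d^{(t)}\le\|x^{(s)}-x^{(t)}\|_Q\,\|d^{(t)}\|_Q .$$

Hence $\|x^{(s)}-x^{(t)}\|_Q\ge\rho_t\ge\rho$. The first assertion now follows from (3), and the second from (1). ■

## 4 Steepest Descent on Pairable Instances

An instance is *pairable* if, after replacing some variables by their negatives, the following holds. The indices split into *classes* $I_1,\dots,I_r$, and for $i\in I_k$ the $i$-th column of $A$ is $c_iv_k$, where $c_i>0$ and $v_1,\dots,v_r$ are linearly independent. This is the normal form used in [8, Section 4.2]. Let $c_{min}(k)$ and $c_{max}(k)$ be the extreme values of $c_i$ on $I_k$, and put

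$$\tau=\min_k\frac{c_{min}(k)}{c_{max}(k)}\le1,\qquad g_i(x)=\frac{\nabla f(x)_i}{c_i} .$$

Two indices $(i,j)$ from the same class form a *violating pair* at $x$ if $x_i<u_i$, $x_j>l_j$ and $g_i(x)<g_j(x)$. The associated direction $d_{i,j}=(c_je_i-c_ie_j)/(c_i+c_j)$ satisfies $Ad_{i,j}=0$, $\|d_{i,j}\|_1=1$ and

$$-\nabla f(x)^\top d_{i,j}=\frac{g_j(x)-g_i(x)}{1/c_i+1/c_j} .\tag{4}$$

An iteration that selects this direction *raises* $i$ and *lowers* $j$.

In each class $I_k$ that contains a violating pair, let $i(k)$ minimize $g_i(x)$ subject to $x_i<u_i$, and let $j(k)$ maximize $g_j(x)$ subject to $x_j>l_j$. Ties are broken arbitrarily throughout. The two strategies of [8] are as follows:

- *ASD* selects a pair $(i(k),j(k))$ for which (4) is largest. We denote this value by $\sigma(x)$, and put $\sigma(x)=0$ if there is no violating pair.
- *2nd-order ASD* selects, among all violating pairs of the form $(i(k),j)$, one with the largest unconstrained cost-reduction, that is, with the largest slope.

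Inequality (6) below shows in particular that every non-optimal feasible point has a violating pair. From now on the iterates are produced by one of these strategies, and we set

$$L=\begin{cases}\ell-1&\text{for ASD,}\\ 2(\ell-1)&\text{for 2nd-order ASD,}\end{cases}\qquad B=\frac{\lambda D^2}{\tau^2},\qquad\alpha=\frac{\tau^2\lambda_{min}(Q)}{\ell\lambda},$$

where $\lambda_{min}(Q)$ is the smallest eigenvalue of $Q$. Section 4.1 verifies the two hypotheses of Lemma 1, and Section 4.2 derives the rates.

### 4.1 Counting Steps and Bounding Slopes

**Lemma 2** *If $x^{(n)},\dots,x^{(n+L)}$ are non-optimal, then (2) holds with $m=n+L$.*

**Proof:** Suppose not, and consider only the iterations $n,\dots,m$. By (4), every selected pair $(i,j)$ satisfies

$$g_i(x^{(s)})<g_j(x^{(s)})\quad\text{for all } s=n,\dots,m .\tag{5}$$

We claim that *an index that has been raised is not lowered afterwards.* Let $p$ be raised in iteration $s$. Let $R$ be the set of indices in the class of $p$ that are raised in iterations $s,\dots,m$, and let $q$ be any minimizer of $g_q(x^{(s)})$ over $R$. Then $q$ is not lowered in these iterations, because by (5) its partner would be a member of $R$ with a smaller value. Since $q$ is raised but not lowered, $x^{(s)}_q<u_q$. The selection rule thus gives $g_p(x^{(s)})\le g_q(x^{(s)})$. So $p$ is itself a minimizer, and the claim follows.

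For ASD, the selection rule is symmetric, and the mirrored argument shows that a lowered index is not raised afterwards either.

Say that an iteration with pair $(i,j)$ *uses* the two constraints $x_i\le u_i$ and $x_j\ge l_j$. Both are slack when the iteration begins. For $t<m$, the direction $d^{(t)}$ is still profitable for $x^{(t+1)}$, so iteration $t$ makes one of its two constraints tight. This constraint is not used again: by the claim, a variable raised to its upper bound stays there, and a variable that leaves its lower bound is not lowered again. Counting also the two constraints of iteration $m$, we find that at least $L+2$ distinct constraints are used.

However, at most $2\ell-1$ constraints are used, because the index raised first is never lowered. For ASD at most $\ell$ are used, because each variable moves in one direction only. In both cases this is fewer than $L+2$, a contradiction. ■

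**Lemma 3** *If $x^{(t)}$ is non-optimal, then $\rho_t^2\ge\Delta_t^2/B$ and $\rho_t^2\ge2\alpha\Delta_t$.*

**Proof:** Put $x=x^{(t)}$, $z=x^{opt}-x$ and $\sigma=\sigma(x)$, and fix a class $I_k$. If $i,j\in I_k$ and $z_i>0>z_j$, then $x_i<u_i$ and $x_j>l_j$. By (4) and the choice of $i(k)$ and $j(k)$, this implies

$$g_j(x)-g_i(x)\le 2\sigma/c_{min}(k).$$

Since $Az=0$, the numbers $c_iz_i$ with $i\in I_k$ sum to zero. Their positive and negative parts therefore both have total mass $\frac12\sum_{i\in I_k}c_i|z_i|$, and so

$$-\sum_{i\in I_k}c_iz_i\,g_i(x)\ \le\ \frac{2\sigma}{c_{min}(k)}\cdot\frac12\sum_{i\in I_k}c_i|z_i|\ \le\ \frac\sigma\tau\sum_{i\in I_k}|z_i| .$$

We sum over the classes and expand $f(x^{opt})$ around $x$:

$$\Delta_t+\frac12\|z\|_Q^2=-\nabla f(x)^\top z\le\frac\sigma\tau\|z\|_1 .\tag{6}$$

By (1), the direction of ASD has slope at least $\sigma/\sqrt\lambda$. This direction is among the candidates of 2nd-order ASD, so $\sigma\le\sqrt\lambda\,\rho_t$ for both strategies. Using $\|z\|_Q^2\ge\lambda_{min}(Q)\|z\|_1^2/\ell$, we obtain from (6)

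$$\frac{\sqrt\lambda}{\tau}\rho_t\ \ge\ \frac{\Delta_t}{\|z\|_1}+\frac{\lambda_{min}(Q)}{2\ell}\|z\|_1 .$$

The right-hand side is at least $\Delta_t/D$. By the AM–GM inequality, it is also at least $\sqrt{2\lambda_{min}(Q)\Delta_t/\ell}$. ■

### 4.2 The Convergence Rates Revisited

**Theorem 4** *On every pairable instance, and for every $n\ge L$, ASD and 2nd-order ASD satisfy*

$$\Delta_n\le(1+\alpha)^{-\lfloor n/L\rfloor}\Delta_0\qquad\text{and}\qquad\Delta_n\le\frac{3BL}{n} .$$

**Proof:** We may assume $\Delta_n>0$. Put $K=\lfloor n/L\rfloor$ and $a_k=\Delta_{kL}$. For $1\le k\le K$, the iterates $x^{((k-1)L)},\dots,x^{(kL)}$ all have error at least $a_k>0$. By Lemmas 2 and 3, we may apply Lemma 1 to them with $\rho=\sqrt{2\alpha a_k}$ (if $\alpha>0$), and also with $\rho=a_k/\sqrt B$.

The first choice gives $a_{k-1}\ge(1+\alpha)a_k$, which proves the first bound. The second gives

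$$a_{k-1}\ge a_k+\frac{a_k^2}{2B}\qquad\text{and}\qquad a_k\le\sqrt{B\lambda}\,D\le B .$$

As usual for such recursions [2], we pass to reciprocals:

$$\frac1{a_k}-\frac1{a_{k-1}}\ge\frac1{2B+a_k}\ge\frac1{3B} .$$

Since $1/a_1\ge1/B$, it follows that $\Delta_n\le a_K\le3B/(K+2)\le3BL/n$. ■

Expressed as iteration counts, this is the main result of [8].

**Corollary 5** *Let $0<\epsilon<\Delta_0$, and let*

$$n_0=\frac{3\ell D^2\lambda}{\tau^2\epsilon}\tag{7}$$

*or, if $Q$ is positive definite and $\kappa=\lambda/\lambda_{min}(Q)$,*

$$n_0=\frac{2\ell^2\kappa+\ell}{\tau^2}\ln\frac{\Delta_0}\epsilon .\tag{8}$$

*Then $\Delta_n\le\epsilon$ for all $n\ge\max\{n_0,\ell-1\}$ under ASD, and for all $n\ge2\max\{n_0,\ell-1\}$ under 2nd-order ASD.*

**Proof:** Threshold (7) is immediate from Theorem 4. For (8), note that $\lfloor n/L\rfloor\ge n/(2L)$ for $n\ge L$, and that $1/\ln(1+\alpha)\le1/\alpha+1/2$. Hence it suffices that $n\ge L$ and $n\ge L(2/\alpha+1)\ln(\Delta_0/\epsilon)$. Finally, $2/\alpha+1\le(2\ell\kappa+1)/\tau^2$. ■

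For $\lambda=\lambda_{max}(Q)$, threshold (8) is exactly that of [8, Corollary 17]. Threshold (7) improves on the one given there, which is

$$\max\left\{\frac{8\ell D^2\lambda}{\tau^2\epsilon},\ \log\frac{\tau^2\Delta_0}{2D^2\lambda}\right\} .\tag{9}$$

The requirement $n\ge\ell-1$ is not printed in [8]. It is implicit in the proof there, which guarantees progress only after full blocks of $\ell$ iterations ($2\ell$ for 2nd-order ASD). The next example shows that the requirement cannot be dropped, and that for ASD it cannot be weakened even by one.

**Example 1:** Let $\ell\ge100$, let the box be $[0,1]^\ell$, and let $A=(1,\dots,1)$. Take

$$f(x)=\frac{\|x\|_2^2}{2\ell^3}+2(x_2+\dots+x_{\ell-1})+x_\ell,\qquad x^{(0)}=(0,\eta,\dots,\eta,\tfrac12),\qquad b=Ax^{(0)} .$$

For small $\eta>0$, both strategies spend their first $\ell-2$ iterations moving the masses $\eta$ to the first coordinate. The optimum has all its mass in that coordinate, so $\Delta_0$ and $\Delta_{\ell-2}$ both tend to $1/2$ as $\eta\to0$. Here $\tau=\kappa=1$, $D=\ell$ and $\lambda=\ell^{-3}$. For $\epsilon=\frac12\exp(-\ell^{-3})$ and small $\eta$, threshold (8) is below $1$ and threshold (9) is below $\max\{17,\log\ell\}$. Both are less than $(\ell-2)/2$, yet $\Delta_{\ell-2}>\epsilon$.

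**Stopping Criteria:** Implementations usually monitor $\delta_t=-\nabla f(x^{(t)})^\top d^{(t)}$. For ASD, (6) gives $\Delta_n\le D\delta_n/\tau$. Conversely, $\rho_t\ge\delta_t/\sqrt\lambda$ by (1). So for either strategy, if $x^{(n+L)}$ is non-optimal, Lemmas 1 and 2 give

$$\Delta_n\ge\min_{n\le t\le n+L}\frac{\delta_t^2}{2\lambda} .$$

This recovers the estimates (32) and (33) of [8] for these strategies, the latter with a gain of a factor $2$.

**Concluding Remarks:** The analysis extends to the other "ASD-like" strategies of [8], which select an arbitrary violating pair of the form $(i(k),j)$. Lemma 2 holds for all of them with $L=2(\ell-1)$. If such a strategy performs $\tau'$-approximate steepest descent with respect to $\|\cdot\|_1$, then (6) holds by definition with $\delta_t$ and $\tau'$ in place of $\sigma$ and $\tau$. Theorem 4 follows with $\tau'$ in place of $\tau$.

The bounds for the individual SVM problems in [8, Corollary 18] are the case $\tau=1$, $\lambda=\lambda_{max,2}(Q)$ of Corollary 5. We may even take $\lambda=\max_iQ_{ii}$. For instance, C-SV Classification with a Gaussian kernel has $\lambda=1$ and $D=C\ell$. The Maximum Violating Pair rule then reaches accuracy $\epsilon$ within $\max\{\ell-1,\lceil3C^2\ell^3/\epsilon\rceil\}$ iterations from any feasible starting point.
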